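# A One-Sum Proof of the Coreset Error Bound for Active Learning in WBAN

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the approximation error bound on which Chiu et al. base their active learning method for wireless body area networks (WBAN). The bound compares the loss on a full dataset with the loss on a weighted coreset. Its existing proof controls the two losses separately and then combines the estimates, assuming that the two sets are labeled independently. We instead write the difference of the losses as one signed sum of independent variables. A one-line bound on its mean and a single tail estimate then prove the theorem, with a smaller error, a higher confidence, and no assumption of independent labeling. We also reprove the coverage guarantee of the accompanying sampling algorithm, including a case that the original argument omits.

**Keywords:** Active learning, coreset, Hoeffding's inequality.

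## 1 Introduction

A *coreset* lets a learner evaluate a model on a few weighted samples in place of a whole dataset. This is valuable in a WBAN, where every sample costs sensor energy and every label costs the time of a professional. Chiu, Nguyen, He, Wang, Kim, and Kim [1] justify choosing such samples before any label is seen. Their main theorem [1, Theorem 3.1] bounds the full loss by the coreset loss plus three terms: (i) one proportional to the coverage radius, (ii) one for label noise in the full dataset, and (iii) one for label noise in the coreset.

The proof in [1] goes from the full loss to its expectation, then to the expected coreset loss, and finally to the realized coreset loss. In this work, we observe that neither loss needs to be controlled on its own. Once the terms containing the same label are collected, their difference is already a sum of independent bounded variables. Terms (ii) and (iii) are what the triangle inequality gives for the coefficient vector of this sum.

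### 1.1 Related Work

**Coreset bounds.** Sener and Savarese [2] introduced the radius bound and the Lipschitz comparison of expected losses that both [1] and we use. Equilbey [3] restates their bound with explicit hypotheses and derives a version with the mean distance. These arguments use one tail estimate, but they need zero conditional risk or deterministic labels on the coreset, so term (iii) never arises. Ayres et al. [4] allow random coreset labels at the price of a label-uncertainty term for each coreset point. To our knowledge, [1] contains the only previous proof of its bound in full generality. *We obtain that generality from one tail estimate.*

**Matching estimators.** In causal inference, it is standard to write a matching estimator as a signed sum of outcomes, weighted by how often each unit is matched, and to split its error into bias and noise. See Abadie and Imbens [5] and Kallus [6]. *We borrow this way of collecting terms and combine it with Hoeffding's inequality [7].*

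**Gaussian product inequalities.** Khatri [8] and Šidák [9] showed that symmetric slabs are positively correlated under a centered Gaussian measure. The vector version needed for the sampling algorithm (Lemma 4.2) is a special case of theorems of Hargé [10] and Royen [11]. We prove it directly by the familiar log-concavity argument for slabs, with rotations in place of sign changes. *We claim no novelty for this lemma, and the main theorem does not use it.*

### 1.2 Summary of Contributions

Our contributions are as follows:

1) We give a short, self-contained proof of [1, Theorem 3.1] at full strength.

2) The same proof raises the confidence from $(1-\gamma)^2$ to $1-\gamma/2$. It allows the coreset to keep its labels from the full dataset, in which case term (ii) can be deleted.

3) As a supplement, we prove the coverage guarantee [1, Theorem 4.1] for every assignment the algorithm can produce, without decomposing the samples into clusters.

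**Roadmap.** Section 2 fixes the setting, Section 3 treats the main theorem, Section 4 treats the algorithm, and Section 5 concludes. **Complete proofs appear in Appendix A.**

## 2 Background and Formulation

### 2.1 Target Model

Samples lie in $\mathcal X\subseteq\mathbb R^d$ and labels in $\{1,\ldots,C\}$. A sample $x$ receives label $c$ with probability $\eta_c(x)$, and a model with parameter $w$ incurs the loss $l(x,y;w)$. We write $\|\cdot\|$ for the Euclidean norm and $[n]:=\{1,\ldots,n\}$. We use the **assumptions** of [1]:

1. The loss takes values in $[0,L]$.
2. Each function $l(\cdot,c;w)$ is $\lambda_l$-Lipschitz.
3. Each function $\eta_c$ is $\lambda_\eta$-Lipschitz.

Nonnegativity of the loss is implicit in the assumptions of [1] and explicit in its proof.

### 2.2 Coreset and Labels

Let $P=(x_i)_{i\in[n]}$ be the full dataset and $S=(x_j)_{j\in J}$ the coreset, and set $K:=[n]\cup J$. Each $i\in[n]$ has a representative $j_i\in J$. The weights are

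$$u_k:=|\{i\in[n]:j_i=k\}|,\qquad \tilde u:=(u_k/n)_{k\in K},$$

so that $u_k=0$ outside $J$. Given the unlabeled samples and the representatives, the labels $(y_k)_{k\in K}$ are independent, and $y_k$ has distribution $\eta(x_k)$.

A coreset point that keeps its label from $P$ keeps its index in $[n]$. A point that is labeled afresh gets a new index, even if its location occurs in $P$. Thus $J\subseteq[n]$ describes *shared labels*, and $J\cap[n]=\emptyset$ describes the *fresh labels* assumed in the proof in [1]. We allow both, as well as any mixture.

The quantity to be bounded is the loss gap

$$D:=\frac1n\sum_{i=1}^n l(x_i,y_i;w)-\sum_{j\in J}\frac{u_j}{n}\,l(x_j,y_j;w).$$

## 3 Theoretical Foundation

### 3.1 Approximation Error Bound

The loss at index $k$ enters $D$ with the net coefficient

$$a_k:=\frac{\mathbf 1\{k\in[n]\}-u_k}{n}.$$

The norm of $a:=(a_k)_{k\in K}$ controls all the label noise.

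**Theorem 3.1.** Suppose that assumptions 1–3 hold and that $\|x_i-x_{j_i}\|\le\delta$ for all $i\in[n]$. For any given $w$ and $\gamma\in(0,1)$, with probability at least $1-\gamma/2$,

$$D\le\delta(\lambda_l+\lambda_\eta LC)+L\|a\|\sqrt{\frac{\log(2/\gamma)}{2}}.\tag{1}$$

In particular, with probability at least $(1-\gamma)^2$,

$$D\le\delta(\lambda_l+\lambda_\eta LC)+\sqrt{\frac{L^2\log(2/\gamma)}{2n}}+\sqrt{\frac{L^2\log(2/\gamma)}{2n^2}\sum_{j\in J}u_j^2}.\tag{2}$$

*Remark 1:* Statement (2) is exactly [1, Theorem 3.1], with the coreset loss moved to the left. The unlabeled samples may be arbitrarily dependent, and the coreset loss need not vanish.

*Remark 2:* As in [1, Theorem 3.1], $w$ is fixed before the labels are drawn. This restriction is necessary. Let $P$ contain each point of $\mathcal X=[m]$ twice, let $S$ contain one copy of each with $\delta=0$, and take fair binary labels and the 0–1 loss. A model that memorizes the labels of $S$ has $D\to1/4$ in probability as $m\to\infty$, while the right side of (2) tends to zero.

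### 3.2 Comparison with the Original Proof

Our proof writes $D$ in two ways. Grouped by pairs $(i,j_i)$, it has a small mean. Grouped by labels, it has independent summands. The table shows which steps this removes.

| Step | Proof in [1] | Our proof |
|---|---|---|
| Compare expected losses | Two estimates through a mixed expectation | The same comparison, as one identity |
| Control label noise | Two two-sided tail estimates, one per loss | One one-sided tail estimate |
| Combine random events | Intersect two events and multiply probabilities | Not needed |
| Relate the two labelings | Assume them independent | Not needed |

The independence assumption in [1] could also be avoided by using one-sided estimates and a union bound. That repair would keep both tail estimates and miss the cancellation described next.

### 3.3 Implication on Coreset Construction

Expanding the square and using $\sum_k u_k=n$ gives

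$$\|a\|^2=\begin{cases}\|\tilde u\|^2-1/n&\text{for shared labels},\\[2pt] \|\tilde u\|^2+1/n&\text{for fresh labels}.\end{cases}$$

In both cases the bound favors a small radius and balanced weights, which is the design principle of [1]. For shared labels we have $\|a\|\le\|\tilde u\|$, so the middle term of (2) is unnecessary. If every sample represents itself, then $a=0$ and we may take $\delta=0$, so (1) correctly gives zero error.

## 4 Algorithm Analysis

### 4.1 Predictive Coreset Construction

Algorithm 1 of [1] starts from $s_0$ samples of weight one and processes windows of $n$ candidates $x_1,\ldots,x_n$. It sees only their predictions $\hat x_1,\ldots,\hat x_n$ and the past. From these it decides which candidates to collect, and assigns to each candidate $i$ one representative, of either of two kinds:

- a previously collected sample $x_{j_i}$ with $\|\hat x_i-x_{j_i}\|\le\delta_0$;
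- a sample $x_{j_i}$ collected in the current window, with $\|\hat x_i-\hat x_{j_i}\|\le\delta_1$.

Each assignment adds one to the weight of the representative, and no weight may exceed $\kappa\ge1$. We need no other property of the algorithm.

As in the analysis in [1], we condition on the predictions and the past, and assume that the errors $x_i-\hat x_i$ are then i.i.d. $\mathcal N(0,\sigma_n^2I_d)$.

### 4.2 Performance Analysis

Let $F(\cdot\,;d)$ be the chi-squared distribution function with $d$ degrees of freedom. The following statement contains [1, Theorem 4.1].

**Theorem 4.1.** Let $S$ be the set collected after $T$ windows, and let $N:=nT+s_0$.

1. The normalized weights $\tilde u:=(u_j/N)_j$ satisfy $\|\tilde u\|\le\sqrt{\kappa/N}\le\kappa/\sqrt{|S|}$.
2. Let $\epsilon\in(0,1)$ and $r:=\sqrt{F^{-1}((1-\epsilon)^{1/n};d)}$. Suppose the algorithm uses the nonnegative radii
$$\delta_0=\delta-\sigma_nr,\qquad\delta_1=\delta-\sqrt2\,\sigma_nr.$$
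Then with probability at least $1-\epsilon$, every candidate in window $T$ satisfies $\|x_i-x_{j_i}\|\le\delta$.

The second claim follows from a product inequality that holds however the constraints overlap.

**Lemma 4.2.** Let $G$ be an $n\times d$ matrix of independent standard Gaussian variables. For any unit vectors $v_1,\ldots,v_m\in\mathbb R^n$ and any $r\ge0$,

$$\Pr\{\|v_k^\top G\|\le r\text{ for all }k\in[m]\}\ge F(r^2;d)^m.$$

*Remark:* The proof in [1] factors the coverage probability over clusters, which presumes that different clusters involve different prediction errors. The algorithm does not ensure this. Take $\kappa\ge2$, $\delta_1>0$, one initial sample $(0,-\delta_0)$, and the predictions

$$\hat x_1=(0,0),\qquad\hat x_2=(\delta_1,0),\qquad\hat x_3=(-\delta_1,0).$$

The algorithm assigns candidate 1 to the initial sample. It then collects candidate 1, because $\{\hat x_1\}$ is the unique minimum $\delta_1$-cover of the other two predictions. Both clusters now involve $x_1-\hat x_1$. Lemma 4.2 handles such cases, at the price of using Prékopa's theorem on marginals where [1] uses Jensen's inequality.

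## 5 Conclusion

We proved the coreset error bound of [1] by treating the loss gap as a single signed sum. This removed one of the two tail estimates, the step that combined them, and the assumption of independent labeling. It also showed that the two noise terms of [1] are an upper bound on one norm, which vanishes when every sample represents itself. Separately, we established the coverage guarantee for all assignments that the sampling algorithm can produce.

## A Appendix

### A.1 Proof of the Main Theorem

We use Hoeffding's inequality [7] in the following form, whose standard proof is included in Appendix A.2. If $Z_k\in[0,L]$ are finitely many independent variables, $a_k\in\mathbb R$, and $\beta\in(0,1)$, then

$$\Pr\Big\{\sum_k a_k(Z_k-\mathbb EZ_k)>L\|a\|\sqrt{\tfrac12\log(1/\beta)}\Big\}\le\beta.\tag{3}$$

**Proof of Theorem 3.1.** Condition on the unlabeled samples and the representatives, and omit $w$ from the notation. The losses $Z_k:=l(x_k,y_k)\in[0,L]$ are independent, and

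$$D=\frac1n\sum_{i=1}^n(Z_i-Z_{j_i})=\sum_{k\in K}a_kZ_k.\tag{4}$$

For $j=j_i$, assumptions 1–3 give

$$\mathbb E[Z_i-Z_j]=\sum_{c=1}^C\eta_c(x_j)\big[l(x_i,c)-l(x_j,c)\big]+\sum_{c=1}^C\big[\eta_c(x_i)-\eta_c(x_j)\big]\,l(x_i,c)\le\delta\lambda_l+\delta\lambda_\eta LC.$$

By the first form in (4), the same bound holds for $\mathbb ED$. Applying (3) with $\beta=\gamma/2$ to the second form proves (1). Statement (2) follows because $\|a\|\le1/\sqrt n+\|\tilde u\|$ by the triangle inequality, and $1-\gamma/2\ge(1-\gamma)^2$. ∎

### A.2 Supporting Proofs

**Proof of (3).** Let $V:=L^2\|a\|^2$. The case $V=0$ is trivial, so assume $V>0$. The function $\psi_k(s):=\log\mathbb E\,e^{sa_k(Z_k-\mathbb EZ_k)}$ satisfies $\psi_k(0)=\psi_k'(0)=0$. Its second derivative is the variance of $a_kZ_k$ under the distribution reweighted in proportion to $e^{sa_kZ_k}$. Since $|Z_k-L/2|\le L/2$, this variance is at most $a_k^2L^2/4$, and so $\psi_k(s)\le s^2a_k^2L^2/8$. For $t>0$ and $s=4t/V$, independence and Markov's inequality give

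$$\Pr\Big\{\sum_k a_k(Z_k-\mathbb EZ_k)>t\Big\}\le e^{-st+s^2V/8}=e^{-2t^2/V}.$$

Take $t=\sqrt{V\log(1/\beta)/2}$. ∎

**Proof of Lemma 4.2.** We use Prékopa's theorem [12, Theorem 6]: if $g(z,z')\ge0$ is log-concave on a product of Euclidean spaces, then $z\mapsto\int g(z,z')\,dz'$ is log-concave.

Let $p:=F(r^2;d)$, and let $A$ be the set of matrices satisfying the first $m-1$ constraints. By induction, it suffices to show that

$$\Pr\{G\in A,\ \|v_m^\top G\|\le r\}\ge p\Pr\{G\in A\}.\tag{5}$$

The distribution of $G$ is invariant under orthogonal maps of $\mathbb R^n$, so we may assume $v_m=e_1$. Let $Z$ be the first row of $G$ and $W$ the remaining rows, and define $h(z):=\Pr\{(z,W)\in A\}$.

The set $A$ is convex and the density of $W$ is log-concave, so $h$ is log-concave. Both $A$ and the distribution of $W$ are invariant under right multiplication by orthogonal $d\times d$ matrices, so $h(z)$ depends only on $\|z\|$. Hence, for $0\le\theta<1$,

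$$h(\theta z)\ge h(z)^{(1+\theta)/2}\,h(-z)^{(1-\theta)/2}=h(z),$$

which means that $h$ is nonincreasing in $\|z\|$. If $h_r$ denotes its value at radius $r$, then

$$\big(h(Z)-h_r\big)\big(\mathbf 1\{\|Z\|\le r\}-p\big)\ge0,$$

because both factors are nonnegative when $\|Z\|\le r$ and nonpositive otherwise. Taking expectations and using $\Pr\{\|Z\|\le r\}=p$ gives (5). ∎

**Proof of Theorem 4.1.** The weights are at most $\kappa$ and sum to $N$, so $\|\tilde u\|^2\le\kappa/N$. Together with $\kappa\ge1$ and $|S|\le N$, this proves the first claim.

For the second claim, condition on the predictions and the past, which fixes the representatives. Write the prediction errors as the rows of $\sigma_nG$, with $G$ as in Lemma 4.2. A candidate that represents itself needs no constraint. For every other candidate $i$, the triangle inequality gives

$$\|x_i-x_{j_i}\|\le\begin{cases}\delta_0+\sigma_n\|v_i^\top G\|,\quad v_i:=e_i,&\text{if }x_{j_i}\text{ was collected earlier},\\[3pt] \delta_1+\sqrt2\,\sigma_n\|v_i^\top G\|,\quad v_i:=(e_i-e_{j_i})/\sqrt2,&\text{otherwise}.\end{cases}$$

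In either case $v_i$ is a unit vector, and $\|v_i^\top G\|\le r$ implies $\|x_i-x_{j_i}\|\le\delta$. There are at most $n$ such constraints, so by Lemma 4.2 they all hold with probability at least $F(r^2;d)^n=1-\epsilon$. ∎
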